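\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{Rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}
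\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\def\trans{^{\rm T}}
\def\eff{_{\rm eff}}
\allowdisplaybreaks

\begin{document}

\title{Finite-Sample Valid and Efficient Inference for the Average Treatment Effect on the Treated under Endogenous Assignment, without an Information Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the average treatment effect on the treated (ATT) when treatment follows a parametric model that involves the untreated potential outcome and excludes a shadow variable. Ghosh, Shan, Yu and Zhao obtained an asymptotically efficient estimator, assuming an identified assignment parameter, invertible information and nuisance estimates that converge faster than $n^{-1/4}$. We construct a confidence set that is valid at every sample size and every law in the model. Under their conditions, with the nuisance rate deleted, it agrees to first order with the efficient Wald interval. For an assignment model that is analytic in its parameter, we show that completeness of the shadow variable alone gives root-$n$ length at every parameter value and efficiency at almost every one. Root-$n$ length persists where the information is singular and the ATT has no influence function. Without completeness, the set approaches the identified set at the best rate available at the given law. The root-$n$ conclusion fails if analyticity is weakened to infinite differentiability.
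\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Causal inference, shadow variable, singular information, finite-sample coverage, semiparametric efficiency}

\section{Introduction}\label{sec:intro}

The average treatment effect on the treated (ATT) measures what a treatment did for the people who received it. In observational studies these people are often chosen on the basis of how they would have fared untreated, and covariate adjustment then does not recover the ATT. One remedy is a shadow variable, which predicts the untreated outcome but, given that outcome and the other covariates, does not predict treatment. Such variables were developed for nonignorable missing data \citep{dh2010,wang2014,miao2024}, where a completeness condition turns them into identification.

\citet{ghosh} brought this approach to the ATT, denoted $\Delta$, with an assignment model indexed by a finite-dimensional $\bt$. Their Theorem~1 states that a cross-fitted estimator of $(\bt,\Delta)$ is asymptotically normal and efficient. Besides boundedness and smoothness, it asks that five nuisance regressions be estimated at rate $o_p(n^{-1/4})$. Its proof also uses their Assumption~A1(c), by which the efficient estimating equation identifies $\bt$ globally and the information matrix is invertible.

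Completeness does not imply this last assumption. Suppose the log odds of treatment are $\theta_1+\theta_2\exp(\theta_3y_0)$, so that the scale on which the untreated outcome $y_0$ acts is left open. When assignment is ignorable, $\theta_3$ can be unidentified and the information singular, however strong the shadow variable is. The same happens in mixtures of logistic models and in neural networks with a redundant unit. Completeness may also fail outright.

Parts of this problem have been solved separately. Efficient estimators under a parametric nonignorable response model were given by \citet{morikawa2021} and \citet{ai2020}, and \citet{lee2026} use cross-fitted scores in a related data integration problem. For an identified parameter with a nonsingular Jacobian, it is known that conditional moment models can be estimated efficiently with no convergence rate for the optimal instruments \citep{donald2003,chen2020}. With a nonparametric response model, \citet{li2023} obtain root-$n$ inference by assuming that a representer equation can be solved. Weak shadow variables are studied by \citet{bucker2026} and \citet{chen2026}. \citet{rotnitzky2000} derive slow rates in parametric likelihoods with singular information, and \citet{cht2007} derive rates for identified sets from an assumed lower bound on the criterion. For finitely many moments, two-step tests can be asymptotically robust to weak identification and efficient under strong identification \citep{chaudhuri2011,andrews2017}. Finite-sample coverage together with first-order exactness is available for means and linear regression \citep{romano2000,derumigny2025}. Universal inference \citep{wasserman2020} covers singular likelihood models in finite samples, but is conservative in regular ones.

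We make three contributions, all concerning a single procedure. First, it yields a confidence set for $\Delta$ that is valid for every $n$ over the whole model and is still first-order equivalent to the efficient Wald interval. The associated estimators satisfy the conclusion of Theorem~1 of \citet{ghosh} with no assumption on the nuisance functions. Second, for analytic assignment models we remove the information condition and the identification of $\bt$. Completeness by itself gives root-$n$ inference at every value of $\bt$ and efficiency at almost every value. This includes laws at which no representer exists and the efficiency bound is infinite. Third, we determine the best possible rate at each law, complete or not, and show that the procedure attains it. We also show that analyticity cannot be replaced by any amount of differentiability.

Several ingredients are borrowed. The kernel discrepancy goes back to \citet{bierens1982}; see also \citet{muandet2020}. Taking a union over a preliminary confidence set follows \citet{berger1994}, and balancing variance against worst-case bias follows \citet{armstrong2021}. The factorization of a function-valued analytic map after resolution of singularities is due to \citet{watanabe2009}, who used it for likelihood ratios. We use it to show that the shadow variable inverse problem is well posed on any analytic model.

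Section~\ref{sec:prelim} describes the model and establishes this stability property. Section~\ref{sec:est} constructs the procedure, and Section~\ref{sec:main} states the main results. Proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We observe $n$ independent copies of $\W=(T,Y,\X)$. Here $T\in\{0,1\}$ is the treatment, $Y=TY_1+(1-T)Y_0$, and $\X=(\U,\Z)\in\mR^q$ contains the shadow variable $\Z$. The target is $\Delta^0=\E(Y_1-Y_0\mid T=1)$. As in \citet{ghosh},
\begin{equation}\label{eq:model}
\pr(T=1\mid Y_0,\X)=\pi(Y_0,\U;\bt^0)\quad\text{for some }\bt^0\in\Theta,
\end{equation}
with $\pi$ a known function. Write $R_\bt=\pi(\cdot\,;\bt)/\{1-\pi(\cdot\,;\bt)\}$ for the odds, $w(\X)=\E(T\mid\X)$ and $p=\E T$. For random variables, $\|\cdot\|$ is the $L^2$ norm. Positive constants $c,C$ may change from line to line and may depend on the law, but not on $n$.

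\begin{assump}\label{a:bounded}
The outcomes $Y_0,Y_1$ lie in $[0,1]$, and $\Theta$ is a compact subset of $[-1,1]^d$. For a known $b\ge1$ we have $b^{-1}\le R_\bt\le b$. The map $\bt\mapsto R_\bt(y,\mathbf u)$ is Lipschitz, uniformly in $(y,\mathbf u)$.
\end{assump}

\begin{assump}\label{a:analytic}
We have $\Theta=[-1,1]^d$, and the maps $\bt\mapsto R_\bt(y,\mathbf u)$ have uniformly bounded holomorphic extensions to a common complex neighborhood of $\Theta$.
\end{assump}

Up to rescaling, Assumption~\ref{a:bounded} consists of boundedness and overlap conditions that \citet{ghosh} also impose. We take the bounds as known, since finite-sample inference requires some known bound \citep{bahadur1956}. Assumption~\ref{a:analytic} is used only where stated. With bounded covariates it holds for logistic and probit models, finite mixtures of them, and networks with sigmoid activations. Let $\calP$ be the set of all laws of $(T,Y_0,Y_1,\X)$ that satisfy \eqref{eq:model} and have outcomes in $[0,1]$.

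\subsection{Identification}

Fix $P\in\calP$ and define
\[
r_\bt=T-(1-T)R_\bt(Y,\U),\qquad f_\bt=Yr_\bt,\qquad \mu_\bt=\E(r_\bt\mid\X),\qquad \Delta(\bt)=\E f_\bt/p .
\]
We abbreviate $r_{\bt^0}$ and $f_{\bt^0}$ to $r_0$ and $f_0$. Note that $b^{-1}\le|r_\bt|\le b$. Model \eqref{eq:model} gives $\mu_{\bt^0}=0$ and $\Delta(\bt^0)=\Delta^0$. The next lemma is a quantitative converse.

\begin{Lem}\label{lem:ident}
Under Assumption~\ref{a:bounded}, for every $\bt\in\Theta$ there is a law $P_\bt\in\calP$ whose ATT $\Delta'$ and whose observed-data density $l$ with respect to $P$ satisfy
\[
\|l-1\|+|\Delta'-\Delta(\bt)|\le C\|\mu_\bt\|,
\]
where $C$ depends only on $b$.
\end{Lem}

It follows that the identified set for the ATT is $\calI=\{\Delta(\bt):\mu_\bt=0\}$. We call $P$ \emph{complete} if, for square-integrable $a$,
\begin{equation}\label{eq:complete}
\E\{a(Y_0,\U)\mid\X,T=0\}=0\quad\text{implies}\quad a(Y_0,\U)=0\text{ almost surely}.
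\end{equation}
This is the identification condition of \citet{ghosh}. By overlap it is equivalent to injectivity of $a\mapsto\E\{a(Y_0,\U)\mid\X\}$, so it depends only on the law of $(Y_0,\X)$.

\subsection{Stability}

An injective conditional expectation operator usually has no bounded inverse. It is nevertheless bounded below on an analytic family, because of the following lemma.

\begin{Lem}\label{lem:geometry}
Let $F$ be a real-analytic map from a neighborhood of a compact cube $\Theta$ into a real Hilbert space.
\begin{itemize}
\item[(i)] The set $\{F(\bt)/\|F(\bt)\|:\bt\in\Theta,\ F(\bt)\ne0\}$ is relatively compact.
\item[(ii)] There are $C,t_0>0$ and $\nu\in(0,1]$ with the following property. If $\bt\in\Theta$, $0<\|F(\bt)\|\le t_0$ and $0<t\le t_0$, then some $\bt'\in\Theta$ has $\|F(\bt')\|=t$ and
\[
\Big\|\frac{F(\bt')}{t}-\frac{F(\bt)}{\|F(\bt)\|}\Big\|\le C\max\{t,\|F(\bt)\|\}^{\nu}.
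\]
\end{itemize}
\end{Lem}

Let $K(\x,\x')=\exp(-|\x-\x'|^2/2)$, with reproducing kernel Hilbert space $\calK$. A finite signed measure is determined by its Gaussian convolution. Hence $a\mapsto\E\{a(\X)K(\X,\cdot)\}$ is injective on $L^2(P_\X)$, and $\calK$ is dense in $L^2(P_\X)$, whatever the law of $\X$. Put
\[
\Gamma(\bt)=\|\E\{r_\bt K(\X,\cdot)\}\|_\calK\le\|\mu_\bt\|,\qquad
\omega(\epsilon)=\epsilon+\sup_{\bt:\,\|\mu_\bt\|\le\epsilon}\dist\{\Delta(\bt),\calI\}.
\]
Finally, let $\calT$ be the \emph{tangent cone} of the assignment model: the set of $L^2$ limits of $(R_{\bt_j}-R_{\bt^0})/t_j$ with $\bt_j\in\Theta$ and $t_j\downarrow0$. We do not require that $\bt_j\to\bt^0$.

\begin{prop}\label{prop:stable}
Under Assumptions~\ref{a:bounded} and \ref{a:analytic}, the following hold for every $P\in\calP$.
\begin{itemize}
\item[(a)] $\Gamma(\bt)\ge c\|\mu_\bt\|$ for all $\bt\in\Theta$.
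\item[(b)] There is a rational $\beta=\beta(P)\in(0,1]$ with $\omega(\epsilon)\asymp\epsilon^\beta$ as $\epsilon\downarrow0$.
\item[(c)] If $P$ is complete, then $\|R_\bt-R_{\bt^0}\|\le C\,\Gamma(\bt)$ for all $\bt\in\Theta$, where $C$ depends on the law of $(Y_0,\X)$ but not on $\bt^0$. In particular $\calI=\{\Delta^0\}$ and $\beta=1$.
\item[(d)] With the law of $(Y_0,\X)$ held fixed, $\calT$ is a linear space for Lebesgue-almost every $\bt^0\in\Theta$.
\end{itemize}
\end{prop}

We call $P$ \emph{regular} if at least one of the following conditions holds.
\begin{itemize}
\item[(I)] The point $\bt^0$ is interior to $\Theta$ and is the only zero of $\bt\mapsto\mu_\bt$. Near $\bt^0$, the odds have two uniformly bounded derivatives in $\bt$. The matrix $\M=\E(\A\A\trans/B)$ is invertible, where $\A=\E\{(1-T)\partial_\bt R_{\bt^0}\mid\X\}$ and $B=\E(r_0^2\mid\X)$.
\item[(II)] Assumption~\ref{a:analytic} holds, $P$ is complete, and $\calT$ is a linear space.
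\end{itemize}
Condition (I) follows from the conditions used by \citet{ghosh}. Condition (II) allows $\bt$ to be unidentified and $\M$ to be singular everywhere. The next two examples exhibit laws that satisfy neither.

\begin{example}[Complete, with no influence function]\label{ex:singular}
Let $1,v_1,v_2,\ldots$ be the cosine basis of $L^2[0,1]$. Then $|v_k|\le\sqrt2$, and $c_k=\int yv_k(y)\,dy$ has exact order $k^{-2}$ for odd $k$. Let $\U$ be empty, and let $(Y_0,Z)$ have density
\begin{equation}\label{eq:density}
1+\sum_{k\ge1}\lambda_kv_k(y)v_k(z)\ \text{ on }[0,1]^2,\qquad 0<\lambda_k\le4^{-k}.
\end{equation}
Let $T$ be an independent fair coin and $Y_1$ an independent uniform variable. This law is complete. Take $R_\bt=\exp\{\theta_1+\theta_2\exp(\theta_3y)\}$, so that $\bt^0=(0,0,\theta_3)$ for any $\theta_3$.

By Proposition~1 of \citet{ghosh}, an influence function for $\Delta$ must have the form $p^{-1}[\{Y-h(Z)\}r_0-T\Delta^0]$ with $h\in L^2$. Perturbing $\theta_2$ shows that $\E[\{Y_0-h(Z)\}\exp(\theta_3Y_0)]=0$ for all $\theta_3\in[-1,1]$. This forces the representer equation $\E\{h(Z)\mid Y_0\}=Y_0$, which has no solution because $\sum_kc_k^2/\lambda_k^2=\infty$. So no regular asymptotically linear estimator exists, although $\beta=1$.
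\end{example}

\begin{example}[The logistic model without completeness]\label{ex:logistic}
Let $R_\bt=\exp(\theta_1+\theta_2y+\bt_3\trans\mathbf u)$ with $\U$ bounded, and let $\bt^0$ be interior and the only zero of $\mu_\bt$. Let $\Lambda_\x$ be the cumulant generating function of $Y_0$ given $\X=\x$ and $T=1$, and suppose $\E\Lambda''_\X(0)>0$. With $\boldsymbol\delta=\bt-\bt^0$,
\begin{align*}
\mu_\bt&=w(\X)\big[1-\exp\{\delta_1+\boldsymbol\delta_3\trans\U+\Lambda_\X(\delta_2)\}\big],\\
p\{\Delta(\bt)-\Delta^0\}&=-\delta_2\E\{w(\X)\Lambda''_\X(0)\}+O(\delta_2^2+\|\mu_\bt\|).
\end{align*}
Let $k$ be the order of the first conditional cumulant that is not an affine function of $\U$. For small $\delta_2$, the minimum of $\|\mu_\bt\|$ over $(\delta_1,\boldsymbol\delta_3)$ has order $|\delta_2|^k$. Hence $\beta=1/k$.
\end{example}

\section{Estimation}\label{sec:est}

\subsection{A Family of Estimating Functions}

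For $h\in L^2(P_\X)$, define
\[
\xi(\bt,\Delta,h)=f_\bt-h(\X)r_\bt-T\Delta .
\]
This has mean zero at $(\bt^0,\Delta^0)$ for every $h$. The choice of $h$ determines its variance and its sensitivity to $\bt$.

\begin{prop}\label{prop:eif}
Let Assumption~\ref{a:bounded} hold and let $P$ be regular. There is a unique $h^*\in L^2(P_\X)$ that minimizes $\|\xi(\bt^0,\Delta^0,h)\|$ subject to
\begin{equation}\label{eq:orth}
\E[(1-T)\{Y-h(\X)\}a(Y,\U)]=0\quad\text{for all }a\in\calT.
\end{equation}
The efficient influence function for $\Delta$ is $\phi\eff=\xi(\bt^0,\Delta^0,h^*)/p$. Under (I) it equals the one derived by \citet{ghosh}.
\end{prop}

The cone $\calT$ is unknown, and Example~\ref{ex:singular} shows that \eqref{eq:orth} can have no solution. We therefore replace the constraint by a penalty, and let the size of the penalty decide how much of the error probability is spent on $\bt$.

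\subsection{Choosing the Estimating Function}

Fix $\alpha\in(0,1)$. Split the data into a training sample of size $m\ge1$ and an evaluation sample of size $N=n-m\ge1$, with empirical measures $\PP_1$ and $\PP_2$. For $j=1,2$, let $\Gamma_j(\bt)=\|\PP_j\{r_\bt K(\X,\cdot)\}\|_\calK$. Its square is the average of $r_\bt(\W_i)r_\bt(\W_{i'})K(\X_i,\X_{i'})$ over all pairs $(i,i')$ in sample $j$. Minimizers below are chosen measurably, and a ratio with denominator zero is read as zero.

Put $\rho=m^{-1/4}$ and $\ell=\log m$. Let $\wt\bt$ minimize $\Gamma_1$, and let $\wt\Delta$ be $\PP_1f_{\wt\bt}/\PP_1T$ truncated to $[-2,2]$. Define
\begin{gather*}
\wh\Theta_1=\{\bt\in\Theta:\Gamma_1(\bt)\le\Gamma_1(\wt\bt)+\rho\},\qquad
\wh\sigma_1(h)=\{\PP_1\xi(\wt\bt,\wt\Delta,h)^2\}^{1/2},\\
\wh\kappa(h)=\rho^{-1}\max_{\bt,\bt'\in\wh\Theta_1}\PP_1\{\xi(\bt,0,h)-\xi(\bt',0,h)\}.
\end{gather*}
Let $\wt h$ solve the convex problem
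\begin{equation}\label{eq:train}
\min_{h\in\calK:\ \|h\|_\calK\le\ell}\ \{\wh\sigma_1(h)+4b\,\wh\kappa(h)\}.
\end{equation}
It suffices to search over the span of the $m$ functions $K(\X_i,\cdot)$. Write $\wt\kappa=\wh\kappa(\wt h)$, and set
\[
\wh h=\begin{cases}\wt h,&\wt\kappa\le1,\\0,&\wt\kappa>1,\end{cases}
\qquad\gamma=\frac\alpha4\min(1,\wt\kappa+\rho).
\]

\subsection{The Estimator and the Confidence Set}

Let $\wh\bt$ minimize $\Gamma_2$, and define
\[
\wh\Delta=\frac{\PP_2(f_{\wh\bt}-\wh h\,r_{\wh\bt})}{\PP_2T},\qquad
\wh\Theta_2=\Big\{\bt\in\Theta:\Gamma_2(\bt)\le\Gamma_2(\wh\bt)+b\sqrt{2\log(2/\gamma)/N}\Big\}.
\]
Let $\Phi$ be the standard normal distribution function. With $z=\Phi^{-1}(1-\alpha/2+\gamma)$, $L=b(1+\ell)+2$ and $\wh\sigma_2(\bt,\Delta)=\{\PP_2\xi(\bt,\Delta,\wh h)^2\}^{1/2}$, our confidence set is
\begin{equation}\label{eq:set}
\wh C=\bigcup_{\bt\in\wh\Theta_2}\Big\{\Delta\in[-2,2]:\ \sqrt N\,|\PP_2\xi(\bt,\Delta,\wh h)|\le z\,\wh\sigma_2(\bt,\Delta)+\frac{(1+z)L}{\gamma\sqrt N}\Big\}.
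\end{equation}
Running the same construction with $f_\bt=T\theta_j$ in place of $Yr_\bt$ gives an estimator $\wh\theta_{{\rm eff},j}$ of the $j$th coordinate of $\bt^0$. We collect these in $\wh\bt\eff$.

\section{Finite-Sample and Asymptotic Properties}\label{sec:main}

In the asymptotic statements $P$ is fixed, $m\to\infty$ and $m/n\to0$.

\begin{Th}\label{th:main}
Let Assumption~\ref{a:bounded} hold.
\begin{itemize}
\item[(a)] For every $n\ge2$ and every $P\in\calP$, we have $\pr(\Delta^0\in\wh C)\ge1-\alpha$.
\item[(b)] Under Assumption~\ref{a:analytic}, for every $P\in\calP$,
\[
\sup_{\Delta\in\wh C\cup\{\wh\Delta\}}\dist(\Delta,\calI)=O_p(n^{-\beta/2}).
\]
In particular, if $P$ is complete, then $\wh\Delta-\Delta^0$ and the diameter of $\wh C$ are $O_p(n^{-1/2})$, whatever $\bt^0\in\Theta$ is.
\item[(c)] If $P$ is regular, then
\[
\sqrt n(\wh\Delta-\Delta^0)=n^{-1/2}\sum_{i=1}^n\phi\eff(\W_i)+o_p(1).
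\]
If also $\|\phi\eff\|>0$, then $\wh C$ is within Hausdorff distance $o_p(n^{-1/2})$ of the interval with endpoints $\wh\Delta\pm\Phi^{-1}(1-\alpha/2)\|\phi\eff\|/\sqrt n$. Under (I), in addition,
\[
\sqrt n(\wh\bt\eff-\bt^0)=n^{-1/2}\sum_{i=1}^n\M^{-1}\A(\X_i)r_0(\W_i)/B(\X_i)+o_p(1).
\]
\end{itemize}
\end{Th}

Under (I), part (c) gives the joint efficient limit law of Theorem~1 of \citet{ghosh}. Here the conditional distributions of the outcomes may be arbitrary measurable functions of $\X$. By Proposition~\ref{prop:stable}(d), part (c) also applies to almost every $\bt^0$ in any analytic model with a complete shadow variable. The remaining values of $\bt^0$, such as those in Example~\ref{ex:singular}, are covered by part (b).

The next theorem shows that the rate in part (b) is optimal and that differentiability would not suffice for it.

\begin{Th}\label{th:lower}
Call confidence sets $C_n$ honest if $\liminf_n\inf_{P\in\calP}\pr(\Delta^0\in C_n)\ge1-\alpha$.
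\begin{itemize}
\item[(a)] Let Assumptions~\ref{a:bounded} and \ref{a:analytic} hold, and let $P\in\calP$ satisfy $\E\{T\,\mathrm{var}(Y\mid\X,T=1)\}>0$. For each $\varepsilon>0$ there is $c>0$ such that all honest $C_n$ satisfy
\[
\liminf_n\pr\Big\{\sup_{\Delta\in C_n}\dist(\Delta,\calI)\ge cn^{-\beta/2}\Big\}\ge1-\alpha-\varepsilon .
\]
\item[(b)] There is a one-parameter model satisfying Assumption~\ref{a:bounded}, with bounded derivatives of every order in $\theta$, that has the following property. For every positive sequence $a_n\to0$, there is a complete $P\in\calP$ at which all honest $C_n$ satisfy
\[
\limsup_n\pr\{\mathrm{diam}(C_n)\ge a_n\}\ge1-2\alpha .
\]
\end{itemize}
\end{Th}

For instance, the optimal rate in Example~\ref{ex:logistic} is $n^{-1/(2k)}$, and $\wh C$ attains it without knowledge of $k$.

\begin{Rem}
Coverage in Theorem~\ref{th:main} is uniform over $\calP$, while the statements about length hold law by law. At laws that are not regular, we prove optimality of the rate and make no claim about the constant. The tuning constants were chosen to keep the proofs short, and the last term in \eqref{eq:set} can be large at moderate $n$. Computing $\wh C$ requires a global search over $\Theta$. We have not studied its numerical performance.
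\end{Rem}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:ident}}\label{app:ident}

Every observed-data law $P'$ with $\E'(r_\bt\mid\X)=0$ arises from a member of $\calP$ whose ATT is $\E'f_\bt/\E'T$. To see this, keep the law of $(\X,T)$ and the law of $Y_0$ given $\X$ and $T=0$. Set
\[
\pr(Y_0\in dy,T=1\mid\X)=R_\bt(y,\U)\,P'(Y\in dy,T=0\mid\X).
\]
The moment restriction says that this measure has total mass $P'(T=1\mid\X)$, as required. Then draw $Y_1$ from $P'(Y\in\cdot\mid\X,T=1)$, independently of $(T,Y_0)$ given $\X$.

Now let $l=(1-T\mu_\bt/w)/(1-\E\mu_\bt)$. Since
\begin{equation}\label{eq:positive}
1-\frac{\mu_\bt}{w}=\frac{\E\{(1-T)R_\bt\mid\X\}}{\E\{(1-T)R_{\bt^0}\mid\X\}}\in[b^{-2},b^2],
\end{equation}
$l$ is a probability density whose denominator is at least $b^{-2}$. As $w\ge1/(1+b)$, we get $\|l-1\|\le C\|\mu_\bt\|$. Because $Tr_\bt=T$, we have $\E(lr_\bt\mid\X)=0$. The first paragraph then supplies $P_\bt$, with ATT $\E(lf_\bt)/\E(lT)=\Delta(\bt)+O(\|\mu_\bt\|)$. \qed

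\section{Proof of Lemma~\ref{lem:geometry}}

Take $\Theta=[-1,1]^d$, let $O$ be a connected open neighborhood on which $F$ is analytic, and assume $F\not\equiv0$. We use resolution of singularities in the following form \citep{hironaka1964}; see Section~4 of \citet{bierstone1988}. If $G\not\equiv0$ is real-analytic on $O$, there is a proper surjective analytic map $\varphi$ from a $d$-dimensional analytic manifold to $O$ such that, in suitable coordinates $s$ centered at any given point, $G\circ\varphi$ is a monomial times a nonvanishing analytic function.

Apply this to $G(\bt)=\|F(\bt)\|^2\prod_j(1-\theta_j^2)$. By unique factorization of analytic germs, each factor of $G\circ\varphi$ has the same form. This has two consequences in a small chart. First, whether $\varphi(s)\in\Theta$ depends only on the signs of the coordinates of $s$. Second, $\|F\circ\varphi\|^2$ is nonnegative, so it equals $s^{2k}$ times a positive function for some multi-index $k$.

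Thus $\|F\circ\varphi\|\le C|s_j|^{k_j}$ for every $j$. All Taylor coefficients of $F\circ\varphi$ whose $j$th index is less than $k_j$ must then vanish. Dividing the power series by $s^k$ gives
\[
F\{\varphi(s)\}=s^ka(s),
\]
where $a$ is analytic, Hilbert-valued and nowhere zero. Since $\varphi^{-1}(\Theta)$ is compact, it is covered by finitely many coordinate cubes $[-\delta,\delta]^d$ such that all of this holds on $[-2\delta,2\delta]^d$. On the larger cubes, $\|a\|\ge c_0>0$ and $a/\|a\|$ is Lipschitz. Every direction in (i) equals $\pm a(s)/\|a(s)\|$ for a point of one of these cubes, which proves (i).

For (ii), write $\bt=\varphi(s)$ with $s\in[-\delta,\delta]^d$, and let $\bar t=\max\{t,\|F(\bt)\|\}$. If $t_0$ is small, then $k\ne0$ in this chart and $\eta=(\bar t/c_0)^{1/|k|}\le\delta$. Since $0<|s^k|\le\eta^{|k|}$, the set $J=\{j:k_j>0,\ |s_j|\le\eta\}$ is nonempty, and $s_j\ne0$ for $j\in J$.

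Let each $|s_j|$ with $j\in J$ range over $(0,\eta]$, keeping all signs and all other coordinates fixed. The resulting set is connected, contains $s$, has diameter at most $\sqrt d\,\eta$, and is mapped into $\Theta$. On it the sign of the monomial is constant. The function $\|F\circ\varphi\|$ takes arbitrarily small values there, and also a value of at least $c_0\eta^{|k|}=\bar t$. It therefore takes the value $t$, at a point where the direction differs from that of $F(\bt)$ by at most $C\eta$. Take $\nu$ to be the smallest value of $1/|k|$ over the charts with $k\ne0$. \qed

\section{Proof of Proposition~\ref{prop:stable}}

By Cauchy's estimates, the local power series of $R_\bt$ and of $1/(1+R_\bt)$ converge uniformly in $(y,\mathbf u)$. So all maps used below are analytic with values in $L^2$. An injective bounded operator is bounded away from zero on a compact set of unit vectors. By Lemma~\ref{lem:geometry}(i), it is therefore bounded below on the range of such a map.

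\emph{Part (a).} Apply this to $\bt\mapsto\mu_\bt$ and the operator $a\mapsto\E\{a(\X)K(\X,\cdot)\}$.

\emph{Part (b).} The functions $\|\mu_\bt\|^2$ and $\Delta(\bt)$ are analytic near $\Theta$. Hence $\omega$ is definable in the structure of globally subanalytic sets. A positive definable function on $(0,1)$ is asymptotic at zero to $c\epsilon^\beta$ with $\beta$ rational \citep{dries1996}. Compactness gives $\omega(\epsilon)\to0$, and $\omega(\epsilon)\ge\epsilon$, so $0<\beta\le1$.

\emph{Part (c).} Use the map $(\bt,\bt^0)\mapsto(R_\bt-R_{\bt^0})/(1+R_{\bt^0})$ on the cube $\Theta^2$, and the operator $a\mapsto\E\{a(Y_0,\U)K(\X,\cdot)\}$. The operator is injective by completeness, and the image has norm $\Gamma(\bt)$. This gives the inequality. It follows that $|\Delta(\bt)-\Delta^0|\le\|R_\bt-R_{\bt^0}\|/p\le C\|\mu_\bt\|$.

\emph{Part (d).} Apply Lemma~\ref{lem:geometry}(i) to $R_\bt-R_{\bt'}$ on $\Theta^2$. It yields a finite-rank orthogonal projection $\Pi$ with $\|\Pi(R_\bt-R_{\bt'})\|\ge\|R_\bt-R_{\bt'}\|/2$ for all $\bt,\bt'$. So $\Pi$ is a homeomorphism from $S=\{R_\bt:\bt\in\Theta\}$ onto $S'=\Psi(\Theta)$, where $\Psi(\bt)=\Pi R_\bt$.

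Let $k$ be the maximal rank of the derivative of $\Psi$; it is attained outside a null set. If $k=0$, then $\calT=\{0\}$. Otherwise $S'$ is a compact subanalytic set of dimension $k$. By stratification \citep{dries1996}, it is a $k$-dimensional $C^1$ manifold outside a closed subanalytic set $\Sigma$ of smaller dimension. Every nonempty open subset of $\Theta$ has a $k$-dimensional image. So the subanalytic set $\Psi^{-1}(\Sigma)$ has empty interior and is null.

Take an interior $\bt^0$ outside these two null sets. By the inverse function theorem, $\Psi$ maps a $k$-dimensional slice through $\bt^0$ diffeomorphically onto a neighborhood of $\Psi(\bt^0)$ in $S'$. Then $\bt\mapsto R_\bt$ maps this slice homeomorphically, with injective derivative, onto a neighborhood of $R_{\bt^0}$ in $S$. The cone $\calT$ is the range of that derivative. \qed

\section{Proof of Proposition~\ref{prop:eif}}\label{app:eif}

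From now on let
\[
F(\bt)=(\mu_\bt,\ \E f_\bt-\E f_0)\in L^2(P_\X)\times\mR,\qquad
e_h(\bt)=\E\xi(\bt,\Delta^0,h)=\langle(-h,1),F(\bt)\rangle .
\]

\emph{Step 1: two properties of regular laws.} We claim the following.
\begin{itemize}
\item[(R1)] For all $\bt$, $\|r_\bt-r_0\|+\|f_\bt-f_0\|\le C\,\Gamma(\bt)$. In particular, $\|F(\bt)\|\asymp\|\mu_\bt\|\asymp\Gamma(\bt)$.
\item[(R2)] There are a finite-dimensional space $\calM\subset L^2(P_\X)$, a linear functional $\lambda$ on $\calM$ with graph $\mathcal G$, and $\nu\in(0,1]$ such that, for all $\bt\in\Theta$ and $v\in\mathcal G$,
\[
\dist\{F(\bt),\mathcal G\}\le C\|F(\bt)\|^{1+\nu},\qquad\dist\{v,F(\Theta)\}\le C\|v\|^{1+\nu}.
\]
\end{itemize}
Both sets in (R2) contain zero, so only small elements need to be checked.

Under (I), $\mu_\bt=-\A\trans(\bt-\bt^0)+O(|\bt-\bt^0|^2)$. The coordinates of $\A$ are linearly independent, and so are their kernel embeddings. Hence $\Gamma(\bt)\ge c|\bt-\bt^0|$ near $\bt^0$. By uniqueness and compactness this holds on all of $\Theta$, which gives (R1). It also shows that $\calT$ is spanned by the coordinates of $\partial_\bt R_{\bt^0}$. Taylor's formula gives (R2) with $\nu=1$, where $\mathcal G$ is the range of the derivative of $F$ and $\calM$ is spanned by the coordinates of $\A$. The same argument applies to $f_\bt=T\theta_j$.

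Under (II), (R1) follows from Proposition~\ref{prop:stable}(c). Apply Lemma~\ref{lem:geometry} to $\bt\mapsto R_\bt-R_{\bt^0}$, with range $\mathcal D$. By (i), the linear space $\calT$ has a compact unit sphere and so is finite-dimensional. Letting $t\downarrow0$ in (ii) and using (i) gives $\dist(a,\calT)\le C\|a\|^{1+\nu}$ for $a\in\mathcal D$. A nonzero $a\in\calT$ has a direction that is a limit of directions of vanishing elements of $\mathcal D$. Applying (ii) to these elements with $t=\|a\|$ gives $\dist(a,\mathcal D)\le C\|a\|^{1+\nu}$. Now consider the bounded linear map
\[
a\mapsto-\big(\E\{(1-T)a\mid\X\},\ \E\{(1-T)Ya\}\big).
\]
It sends $\mathcal D$ onto $F(\Theta)$. Its first component is bounded below on $\mathcal D$, and hence on $\calT$. So the image of $\calT$ is a graph $\mathcal G$, and (R2) follows.

\emph{Step 2: the minimizer.} Define
\[
\sigma(h)=\|\xi(\bt^0,\Delta^0,h)\|,\qquad\kappa(h)=\sup\{|\lambda(a)-\E(ha)|:a\in\calM,\ \|a\|\le1\}.
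\]
Constraint \eqref{eq:orth} says that $\kappa(h)=0$. By (R1) and (R2),
\begin{equation}\label{eq:bias}
|e_h(\bt)|\le C\{\kappa(h)+(1+\|h\|)\|\mu_\bt\|^\nu\}\|\mu_\bt\| .
\end{equation}
The set $\{\kappa=0\}$ is a translate of $\calM^\perp$, and $\|hr_0\|\asymp\|h\|$. The projection theorem therefore gives a unique minimizer $h^*$. With $\xi^*=\xi(\bt^0,\Delta^0,h^*)$, it is characterized by $\kappa(h^*)=0$ and $\E(\xi^*r_0\mid\X)\in\calM$. Moreover,
\begin{equation}\label{eq:pyth}
\sigma(h)^2=\sigma(h^*)^2+\|(h-h^*)r_0\|^2\quad\text{whenever }\kappa(h)=0 .
\end{equation}

Under (I), put $V=\E\{(f_0-T\Delta^0)r_0\mid\X\}$, $\mathbf D=\E(V\A/B)$ and $\mathbf Q=\E\{(1-T)Y\partial_\bt R_{\bt^0}\}$. The constraint reads $\E(h\A)=\mathbf Q$, and the characterization is met by $h^*=\{V-(\mathbf D-\mathbf Q)\trans\M^{-1}\A\}/B$. Then $\xi^*/p$ is the influence function in Proposition~2 of \citet{ghosh}. For $f_\bt=T\theta_j$, with $\theta_j^0$ in place of $\Delta^0$, the same characterization gives $h^*=-p(\M^{-1}\A)_j/B$ and $\xi^*/p=(\M^{-1}\A)_jr_0/B$.

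\emph{Step 3: efficiency.} We show that $\xi^*/p$ is a gradient and that $\xi^*$ is a score. Let $P_t$, $t\downarrow0$, be a path in $\calP$ whose observed-data law is differentiable in quadratic mean with score $g$. Let $\bt_t$ and $\Delta_t$ be its parameters. Its total variation distance from the observed-data law of $P$ is $O(t)$, so $\Gamma(\bt_t)=O(t)$. By (R1), $r_{\bt_t}\to r_0$ in $L^2$ and $\Delta_t\to\Delta^0$. For bounded $h$, expanding $\E_t\xi(\bt_t,\Delta_t,h)=0$ gives
\[
p(\Delta_t-\Delta^0)=e_h(\bt_t)+t\,\E\{g\,\xi(\bt^0,\Delta^0,h)\}+o(t).
\]
Use \eqref{eq:bias}, let $t\downarrow0$, and then let $h\to h^*$. This shows that $(\Delta_t-\Delta^0)/t\to\E(g\xi^*)/p$.

Next, by (R2) we can choose $\bt_t$ with $\mu_{\bt_t}/t\to-\E(\xi^*r_0\mid\X)$. Let $g_t$ be $\xi^*$ truncated at $\pm t^{-1/2}$, and let $\zeta_t=\E\{(1+tg_t)r_{\bt_t}\mid\X\}$. Then $\|\zeta_t\|=o(t)$. By \eqref{eq:positive}, the function $1+tg_t-T\zeta_t/w$ is positive for small $t$. After normalization it is a density under which $r_{\bt_t}$ has conditional mean zero, so it belongs to the model by Appendix~\ref{app:ident}. It equals $1+t\xi^*+o(t)$ in $L^2$, so its score is $\xi^*$. A gradient that lies in the tangent space is the efficient influence function. \qed

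\section{Proof of Theorem~\ref{th:main}}

We use two published inequalities. For independent centered elements $\zeta_i$ of a separable Hilbert space with norm at most $b$, \citet{pinelis1994} gives
\begin{equation}\label{eq:pinelis}
\pr\Big(\Big\|\sum_{i=1}^N\zeta_i\Big\|\ge t\Big)\le2\exp\{-t^2/(2Nb^2)\}.
\end{equation}
For independent and identically distributed centered real variables $\xi_i$ with variance $\sigma^2>0$, the $1$-Wasserstein distance between $\sum_{i\le N}\xi_i/(\sigma\sqrt N)$ and the standard normal law is at most $\E|\xi_1|^3/(\sigma^3\sqrt N)$ \citep{goldstein2010}.

\subsection{Part (a)}

Condition on the training sample, which fixes $\wh h$, $\gamma$ and $z$. By \eqref{eq:pinelis}, $\bt^0\in\wh\Theta_2$ with probability at least $1-\gamma$.

The variable $\xi=\xi(\bt^0,\Delta^0,\wh h)$ is centered. It is bounded by $L$, because $|\wh h|\le\|\wh h\|_\calK\le\ell$. Let $\sigma=\|\xi\|$, $S=\sqrt N\PP_2\xi$ and $\wh\sigma=\wh\sigma_2(\bt^0,\Delta^0)$. If $\sigma=0$, the inequality in \eqref{eq:set} holds at $(\bt^0,\Delta^0)$. Otherwise, on an extended probability space there is a standard normal $G$ with $\E|S-\sigma G|\le L/\sqrt N$. Also,
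\[
\E|\wh\sigma-\sigma|\le\E|\wh\sigma^2-\sigma^2|/\sigma\le L/\sqrt N .
\]
If $|S|>z\wh\sigma+t$ and $|G|\le z$, then $|S-\sigma G|+z|\wh\sigma-\sigma|>t$. For $t=(1+z)L/(\gamma\sqrt N)$, Markov's inequality bounds the probability of this last event by $\gamma$. Finally, $\pr(|G|>z)=\alpha-2\gamma$. The three failure probabilities sum to $\alpha$.

\subsection{Bounds Used in Parts (b) and (c)}

Consider Hilbert-valued functions of $\W$ that are uniformly bounded and uniformly Lipschitz in a bounded Euclidean parameter. By \eqref{eq:pinelis}, their empirical process has sub-Gaussian increments, so chaining bounds its expected supremum by a constant. Apply this to $\zeta=(f_\bt-T\Delta,\ -r_\bt K(\X,\cdot))\in\mR\times\calK$ and to $\zeta\otimes\zeta$, noting that $\xi(\bt,\Delta,h)=\langle(1,h),\zeta\rangle$. Uniformly over $\bt\in\Theta$, $|\Delta|\le2$ and $\|h\|_\calK\le\ell$, we obtain
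\begin{equation}\label{eq:unif}
\begin{gathered}
\Gamma_1-\Gamma=O_p(\rho^2),\qquad\Gamma_2-\Gamma=O_p(N^{-1/2}),\\
(\PP_1-P)\xi=O_p(\ell\rho^2),\qquad(\PP_1-P)\xi^2=O_p(\ell^2\rho^2).
\end{gathered}
\end{equation}
Let $\GG=\sqrt N(\PP_2-P)$. For fixed $h\in L^2(P_\X)$, the bracketing bound for Lipschitz classes \citep[Example~19.7 and Corollary~19.35]{vdv1998} gives
\begin{equation}\label{eq:max}
\E\sup_{\bt,\,|\Delta|\le2}|\GG\xi(\bt,\Delta,h)|\le C(1+\|h\|),\qquad\E\sup_\bt|\GG(hr_\bt)|\le C\|h\| .
\end{equation}
These bounds apply conditionally when $h$ depends only on the training sample.

In both parts we have $\Gamma(\bt)\asymp\|\mu_\bt\|$, by Proposition~\ref{prop:stable}(a) or by (R1). Since $\Gamma(\bt^0)=0$, \eqref{eq:unif} shows that, with probability tending to one,
\begin{equation}\label{eq:sandwich}
\{\bt:\|\mu_\bt\|\le\rho/2\}\subset\wh\Theta_1\subset\{\bt:\|\mu_\bt\|\le C\rho\}.
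\end{equation}
It also shows that, uniformly over $\|h\|_\calK\le\ell$,
\begin{equation}\label{eq:kappa}
\wh\kappa(h)=\rho^{-1}\max_{\bt,\bt'\in\wh\Theta_1}\{e_h(\bt)-e_h(\bt')\}+O_p(\ell\rho).
\end{equation}
Because $e_h(\bt^0)=0$, on the event \eqref{eq:sandwich} this maximum lies between $\max_{\wh\Theta_1}|e_h|$ and twice that value. Since $\gamma\ge\alpha\rho/4$, the last term in \eqref{eq:set} tends to zero, and
\begin{equation}\label{eq:radius}
\sup_{\bt\in\wh\Theta_2}\|\mu_\bt\|=O_p(1)\sqrt{\log(1/\gamma)/N}=o_p(\rho).
\end{equation}

We will twice establish that, on the event $\wt\kappa\le1$,
\begin{equation}\label{eq:slope}
|e_{\wh h}(\bt)|\le O_p(1)(\wt\kappa+\ell\rho^\nu)\|\mu_\bt\|\quad\text{uniformly over }\bt\in\wh\Theta_2 .
\end{equation}
On that event $\gamma\ge\alpha\max(\wt\kappa,\rho)/4$. So \eqref{eq:radius} and \eqref{eq:slope} imply
\begin{equation}\label{eq:key}
\sqrt N\sup_{\bt\in\wh\Theta_2}|e_{\wh h}(\bt)|\le O_p(1)\,\wt\kappa\sqrt{\log\{4/(\alpha\wt\kappa)\}}+o_p(1),
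\end{equation}
where the first term is zero if $\wt\kappa=0$. The right side is $O_p(1)$, and it is $o_p(1)$ if $\wt\kappa=o_p(1)$.

\subsection{Part (b)}

\emph{The event $\wt\kappa>1$.} Here $\wh h=0$ and $\gamma=\alpha/4$. Suppose that $\bt\in\wh\Theta_2$ and $\Delta$ satisfy the inequality in \eqref{eq:set}. Since $\wh\sigma_2$ is bounded, \eqref{eq:max} gives, uniformly over such pairs,
\[
p|\Delta(\bt)-\Delta|=|\E\xi(\bt,\Delta,0)|=O_p(N^{-1/2}).
\]
Likewise $\wh\Delta-\Delta(\wh\bt)=O_p(N^{-1/2})$. By \eqref{eq:radius} and Proposition~\ref{prop:stable}(b), $\dist\{\Delta(\bt),\calI\}=O_p(N^{-\beta/2})$ uniformly over $\wh\Theta_2$. This proves the claim on this event.

\emph{Laws at which $\calI$ is not a singleton or $\beta<1$.} There are $\beta'\in[0,1)$ and, for all large $m$, a point $\bt$ with $\|\mu_\bt\|\le\rho/2$ and $|\Delta(\bt)-\Delta^0|\ge c\rho^{\beta'}$. For $\|h\|_\calK\le\ell$ we then have $|e_h(\bt)|\ge pc\rho^{\beta'}-\ell\rho$. By \eqref{eq:sandwich} and \eqref{eq:kappa}, $\wt\kappa\to\infty$ in probability, and the previous paragraph applies.

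\emph{Laws at which $\calI=\{\Delta^0\}$ and $\beta=1$.} Now $\|F(\bt)\|\asymp\|\mu_\bt\|$, so $\wh\kappa(0)=O_p(1)$ by \eqref{eq:sandwich} and \eqref{eq:kappa}. Comparing with $h=0$ in \eqref{eq:train} gives $\wh\sigma_1(\wt h)=O_p(1)$. Since $\|\xi(\bt,\Delta,h)\|\ge\|h\|/b-b-2$, \eqref{eq:unif} yields $\|\wt h\|=O_p(1)$.

It remains to treat the event $\wt\kappa\le1$. Take $\bt\in\wh\Theta_2$. If $F(\bt)=0$, then $e_{\wh h}(\bt)=0$. Otherwise apply Lemma~\ref{lem:geometry}(ii) to $F$ with $t=\rho/2$; by \eqref{eq:radius} we may assume that $\|F(\bt)\|\le t\le t_0$. The resulting point $\bt'$ lies in $\wh\Theta_1$ by \eqref{eq:sandwich}. Therefore
\[
\frac{|e_{\wh h}(\bt)|}{\|F(\bt)\|}\le\frac2\rho|e_{\wh h}(\bt')|+C(1+\ell)\rho^\nu\le2\wt\kappa+O_p(\ell\rho^\nu).
\]
This proves \eqref{eq:slope}, and hence \eqref{eq:key}. Now use the identity
\begin{equation}\label{eq:decomp}
\sqrt N\PP_2\xi(\bt,\Delta,\wh h)=\GG\xi(\bt,\Delta^0,\wh h)+\sqrt Ne_{\wh h}(\bt)-\sqrt N(\Delta-\Delta^0)\PP_2T .
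\end{equation}
The first two terms on the right are $O_p(1)$ uniformly over $\wh\Theta_2$, by \eqref{eq:max} and \eqref{eq:key}. The left side vanishes at $(\wh\bt,\wh\Delta)$ when $\PP_2T>0$. It is uniformly $O_p(1)$ over the pairs accepted in \eqref{eq:set}, because $\sup\wh\sigma_2\le b+2+b(\PP_2\wh h^2)^{1/2}=O_p(1)$. Since $\PP_2T\to p>0$ in probability, the claim follows.

\subsection{Part (c)}

Apart from the bounds above, the argument uses only (R1), (R2) and Step~2 of Appendix~\ref{app:eif}. Under (I) it therefore also covers $f_\bt=T\theta_j$.

\emph{Step 1: the training criterion.} Take a unit vector $a\in\calM$ that attains $\kappa(h)$; if $\calM=\{0\}$, then $\kappa(h)=0$ and no choice is needed. By (R2), there are $\bt_\pm$ with $F(\bt_\pm)$ within $C\rho^{1+\nu}$ of $\pm(\rho/4)(a,\lambda(a))$. For large $m$, both points lie in $\wh\Theta_1$ on the event \eqref{eq:sandwich}. Combining this with \eqref{eq:bias} and \eqref{eq:kappa}, we get, uniformly over $\|h\|_\calK\le\ell$,
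\begin{equation}\label{eq:twosided}
\kappa(h)/2-O_p(\ell\rho^\nu)\le\wh\kappa(h)\le C\kappa(h)+O_p(\ell\rho^\nu).
\end{equation}
By \eqref{eq:unif} and (R1), $\|r_{\wt\bt}-r_0\|$, $\|f_{\wt\bt}-f_0\|$ and $|\wt\Delta-\Delta^0|$ are $O_p(\rho^2)$. Hence $\wh\sigma_1(h)=\sigma(h)+o_p(1)$, uniformly over the same $h$.

\emph{Step 2: consistency of $\wt h$.} Any fixed $h\in\calK$ is feasible in \eqref{eq:train} for large $m$, with criterion value at most $\sigma(h^*)+C\|h-h^*\|+o_p(1)$. Since $\calK$ is dense, Step~1 gives
\[
\sigma(\wt h)+2b\,\kappa(\wt h)\le\sigma(h^*)+o_p(1).
\]
Let $a_0\in\calM$ represent the functional $a\mapsto\lambda(a)-\E(\wt ha)$ on $\calM$, with $\wt h$ held fixed. Put $h'=\wt h+a_0$. Then $\kappa(h')=0$ and $\|h'-\wt h\|=\kappa(\wt h)$. Consequently
\[
\sigma(h^*)+b\,\kappa(\wt h)\le\sigma(h')+b\,\kappa(\wt h)\le\sigma(\wt h)+2b\,\kappa(\wt h)\le\sigma(h^*)+o_p(1).
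\]
So $\kappa(\wt h)=o_p(1)$ and $\sigma(h')=\sigma(h^*)+o_p(1)$. By \eqref{eq:pyth}, $\|\wt h-h^*\|=o_p(1)$. By \eqref{eq:twosided}, $\wt\kappa=o_p(1)$. Hence $\gamma=o_p(1)$, and $\wh h=\wt h$ with probability tending to one.

\emph{Step 3: the expansion.} Inequalities \eqref{eq:bias}, \eqref{eq:radius} and \eqref{eq:twosided} give \eqref{eq:slope}. By \eqref{eq:key}, the second term on the right of \eqref{eq:decomp} is $o_p(1)$ uniformly over $\wh\Theta_2$. By \eqref{eq:max}, replacing $\wh h$ with $h^*$ changes the first term by $o_p(1)$, also uniformly.

The Lipschitz class $\{\xi(\bt,\Delta^0,h^*):\bt\in\Theta\}$ is Donsker, so its empirical process is asymptotically equicontinuous in the $L^2$ distance. By (R1), \eqref{eq:radius} and the boundedness of $r_\bt$, we have $\sup_{\wh\Theta_2}\|\xi(\bt,\Delta^0,h^*)-\xi^*\|=o_p(1)$. Thus, uniformly over $\bt\in\wh\Theta_2$ and all $\Delta$,
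\begin{equation}\label{eq:final}
\sqrt N\PP_2\xi(\bt,\Delta,\wh h)=\GG\xi^*-\sqrt N(\Delta-\Delta^0)\PP_2T+o_p(1).
\end{equation}
At $(\wh\bt,\wh\Delta)$ this gives $\sqrt N(\wh\Delta-\Delta^0)=\GG\xi^*/p+o_p(1)$. Since $m/n\to0$, the stated expansions follow.

\emph{Step 4: the confidence set.} As in part (b), $\wh C$ lies within $O_p(N^{-1/2})$ of $\Delta^0$. We have $\PP_2(\wh h-h^*)^2=o_p(1)$ by Markov's inequality. The class $\{\xi(\bt,\Delta,h^*)^2\}$ is Glivenko--Cantelli, since it is continuous in a compact parameter and has an integrable envelope. Hence $\wh\sigma_2(\bt,\Delta)=\|\xi^*\|+o_p(1)$, uniformly over $\bt\in\wh\Theta_2$ and $|\Delta-\Delta^0|\le N^{-1/4}$. By \eqref{eq:final}, on this range the inequality in \eqref{eq:set} reads
\[
\sqrt N\,|\wh\Delta-\Delta|\,\PP_2T\le\Phi^{-1}(1-\alpha/2)\|\xi^*\|+o_p(1),
\]
with a uniform error term. Since $\wh\Theta_2$ is nonempty, the statement about the Hausdorff distance follows. \qed

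\section{Proof of Theorem~\ref{th:lower}}

If an observed-data law has density $l$ with respect to $P$, then the total variation distance between the two $n$-sample laws is at most $\{(1+\|l-1\|^2)^n-1\}^{1/2}$. Under $P$, an honest set therefore contains the ATT of the other law with probability at least $1-\alpha-o(1)$ minus this distance.

\emph{Part (a).} Fix a small $\eta>0$, and suppose first that $\beta<1$. By Proposition~\ref{prop:stable}(b), for large $n$ some $\bt$ has $\|\mu_\bt\|\le\eta/\sqrt n$ and $\dist\{\Delta(\bt),\calI\}\ge c(\eta/\sqrt n)^\beta$. The law $P_\bt$ of Lemma~\ref{lem:ident} has $\|l-1\|\le C\eta/\sqrt n$. For large $n$, its ATT is at distance at least $(c/2)(\eta/\sqrt n)^\beta$ from $\calI$.

If $\beta=1$, choose $\bt$ with $\mu_\bt=0$ and $\Delta(\bt)=\max\calI$, and set
\[
l=1+\eta n^{-1/2}\,T\{Y-\E(Y\mid\X,T=1)\}.
\]
Then $\E(lr_\bt\mid\X)=0$ and $\E(lT)=p$. By Appendix~\ref{app:ident}, this density arises from a member of $\calP$ with ATT
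\[
\max\calI+\eta n^{-1/2}\,\E\{T\,\mathrm{var}(Y\mid\X,T=1)\}/p .
\]
In both cases the total variation distance is below $\varepsilon$ once $\eta$ is small enough.

\emph{Part (b).} We use the notation of Example~\ref{ex:singular}. Let $\chi:\mR\to[0,1]$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. For $\theta\in[-1,1]$, define
\[
R_\theta(y)=1+\sum_{k\text{ odd}}e^{-k}\chi\{4k^2(\theta-1/k)\}v_k(y).
\]
The summands have disjoint supports in $\theta$, so Assumption~\ref{a:bounded} holds with $b=3$. The $j$th derivative of the $k$th summand is $O(k^{2j}e^{-k})$, so derivatives of every order exist and are bounded.

For odd $k$, put $\delta_k=e^{-k}|c_k|>0$, and choose increasing integers $n_k\ge k/\delta_k$ with $a_{n_k}\le\delta_k/2$. Let $P$ be the law of Example~\ref{ex:singular}, where in \eqref{eq:density} we take $\lambda_k=\min(4^{-k},1/n_k)$ for odd $k$ and $\lambda_k=4^{-k}$ for even $k$. This law is complete and has $\theta^0=0$. At $\theta=1/k$,
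\[
\|\mu_\theta\|=e^{-k}\lambda_k/2\le1/n_k,\qquad|\Delta(\theta)-\Delta^0|=\delta_k .
\]
By Lemma~\ref{lem:ident}, the ATT of $P_{1/k}$ differs from $\Delta^0$ by at least $\delta_k-C/n_k$, which is at least $a_{n_k}$ for large $k$. The total variation distance between the two $n_k$-sample laws tends to zero. So under $P$, an honest $C_{n_k}$ contains both values with probability at least $1-2\alpha-o(1)$. \qed

\end{document}
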